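# Do Walk Profiles Forget the Order of Edges?

Claude

*Autonomous unpublished manuscript*

## Abstract

The walk profile of a directed graph counts walks by their numbers of forward and backward edges, and Multi-q Magnetic positional encodings (PEs) were designed to express it. Its definition discards the order of those edges, which has been regarded as a fundamental limitation. We show that the order can usually be recovered from longer walks. Under a rank assumption, we characterize exactly when this is possible. We then prove that, in almost every directed graph, the walk profiles among **any two nodes** determine all ordered walk counts between them, and even the **entire graph** up to isomorphism. This holds for random graphs down to polylogarithmic average degree, and one node does not suffice. In dense random graphs, a set $S$ of at least logarithmically many nodes needs only walks of length $O(n/|S|)$.

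## 1 Introduction

Huang, Wang and Li (2025) proposed to judge a PE for directed graphs by whether it expresses the *walk profile* $\Phi_{u,v}(\ell,k)$. This is the number of length-$\ell$ walks from $u$ to $v$ that traverse $k$ edges forward and $\ell-k$ backward. They proved that magnetic eigenvalues and eigenvector entries at $u$ and $v$, taken at sufficiently many potentials $q$, recover it by Fourier inversion.

There are $2^\ell$ direction patterns of length $\ell$, and the profile merges them into $\ell+1$ numbers. The merged patterns can have different meanings: $\Phi_{u,v}(2,1)$ adds common successors to common predecessors. Huang, Gleich and Li (2025) identify this loss of order as the reason that profiles fail to detect cycles with more than one backward edge.

However, the profiles of different lengths all come from one matrix, so long walks might restore what short walks lose. We ask whether they do. Our contributions are as follows.

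- We **characterize** when profiles determine ordered walk counts, under a rank assumption. The only obstruction is an eigenvector that vanishes on the observed nodes at a non-real, possibly infinite, potential.
- We give an arithmetic condition under which profiles determine the **whole graph** and ordered counts can be computed in **polynomial time**.
- We prove that **every pair of nodes** in a random directed graph satisfies this condition. Thus the Multi-q PEs of two nodes identify almost every directed graph.
- We show that observing more nodes **shortens the required walks** proportionally.

## 2 Related Works

**Positional encodings for directed graphs.** Magnetic PEs were used by Geisler et al. (2023), extended to several potentials by Huang, Wang and Li (2025), and given learnable Krylov versions by Xie and Wang (2026). The known guarantee for Multi-q PEs is recovery of the profile. We are not aware of an earlier result recovering edge order or the graph from the profiles of two nodes.

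**Spectral characterization of graphs.** Wang and Xu (2006) certify that an undirected graph is determined by its generalized spectrum by controlling the denominators of a rational orthogonal matrix. Qiu, Wang and Wang (2021) give a criterion of this kind for oriented graphs. Xiang (2026) proved that $G(n,1/2)$ is determined by its generalized spectrum with probability tending to one. His theorem and ours concern different data. We follow the denominator strategy, but equal profiles do not automatically yield a constant orthogonal matrix.

**Realization theory and random matrices.** Our deterministic arguments use uniqueness of minimal realizations (Kalman, 1963), the eigenvector test of Hautus (1969), and Blaschke–Potapov factors (Potapov, 1955). Our anti-concentration lemma adapts the inverse Littlewood–Offord method of Tao and Vu (2009, 2017), including the row-conditioning argument they credit to Komlós. Bounding the number of exceptional primes by the size of a determinant also appears in Nguyen and Wood (2022) and Xiang (2026).

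## 3 Preliminaries

**Walk profiles.** Let $A\in\mathbb R^{n\times n}$ be the weight matrix of a directed graph. Unless weights are mentioned, $A$ has entries in $\{0,1\}$. Put $H(s,t)=sA+tA^\top$. Then
$$[H(s,t)^\ell]_{u,v}=\sum_{k=0}^{\ell}\Phi_{u,v}(\ell,k)s^kt^{\ell-k}.$$

Fix a nonempty set $S$ of *anchor* nodes, and let $E$ have columns $e_u$, $u\in S$. The *profile of $S$ up to length $L$* consists of the matrices $F_\ell=E^\top H^\ell E$ for $\ell\le L$. For $S=\{u,v\}$, it amounts to $\Phi_{u,u}$, $\Phi_{u,v}$ and $\Phi_{v,v}$. Graphs being compared have the same node set and anchors.

**Multi-q PEs.** The magnetic adjacency matrix is $A_q=H(e^{2\pi iq},e^{-2\pi iq})$. As in the proofs of Huang, Wang and Li (2025), the PE of $S$ consists of the eigenvalues of $A_q$ and the rows of its eigenvector matrix indexed by $S$. It determines every $E^\top A_q^\ell E$. By their interpolation theorem, PEs at $L+1$ distinct potentials in $[0,1/4)$ determine the profile up to length $2L-1$.

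**Random directed graphs.** In $\mathcal G(n,p_0,p_1)$ there are no loops, and unordered pairs of nodes are independent. A pair has no edge with probability $p_0$, each of the two single edges with probability $p_1$, and both edges otherwise. Write $\mu=p_0p_1\le1/8$. The model includes Erdős–Rényi directed graphs and uniformly random oriented graphs. An event holds *with overwhelming probability* if it fails with probability $O(n^{-C})$ for every fixed $C$.

## 4 Do Walk Profiles Forget the Order of Edges?

Full proofs of the theorems are in Appendix A.

### 4.1 Hidden Eigenvectors: When the Order Is Lost

**Definition 4.1 (Ordered counts).** The *ordered counts* of $S$ are the matrices $E^\top w(A,A^\top)E$, where $w$ ranges over all words in two letters.

For example, $[AA^\top]_{u,v}$ counts common successors alone. The graphs $u\to x\leftarrow v$ and $u\leftarrow x\to v$ differ in this count, yet have the same profile on $\{u,v\}$ at every length. So the order can be lost.

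**Definition 4.2 (Hidden eigenvector).** An eigenvector is *hidden* if it vanishes on $S$.

Let $O_L(s,t)$ be the matrix with block rows $E^\top H^j$, $0\le j<L$. By Cayley–Hamilton, $\ker O_n$ is $H$-invariant. This gives the *Hautus test*: over an algebraically closed field, $O_n$ has rank less than $n$ exactly when $H$ has a hidden eigenvector.

**Theorem 4.1.** *Let $A\in\mathbb R^{n\times n}$, and suppose $O_n$ has rank $n$ over $\mathbb R(s,t)$. The following are equivalent.*

*(a) No $H(s,t)$ with $s,t\in\mathbb C$ and $|s|\ne|t|$ has a hidden eigenvector.*

*(b) Every $B\in\mathbb R^{n\times n}$ with the same profile of $S$ up to length $2n-1$ has the same ordered counts.*

*If (a) fails, some real $B$ has the same profile at all lengths and different ordered counts.*

*Proof sketch.* Equal profiles give a change of basis that is rational in $s/t$. It is unitary at real potentials, and elsewhere its poles require hidden eigenvectors. Under (a) it has no poles and is therefore constant. Conversely, a hidden eigenvector lets us construct a nonconstant change of basis. ∎

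**Remark 4.1.** Suppose a graph has a directed Hamiltonian path from $u$ to $v$. Then the rank assumption and (a) hold for $S=\{u,v\}$ and almost all edge weights. Indeed, having a hidden eigenvector at some $(s,t)\ne0$ is a Zariski-closed condition, by projective elimination. The weighting that is one on the path and zero elsewhere has none: solve the eigenvalue equation node by node, starting from $u$ if $s\ne0$ and from $v$ otherwise.

### 4.2 From Walk Profiles to the Whole Graph

**Definition 4.3 (Primitive anchors).** The set $S$ is *$L$-primitive* if the $n\times n$ minors of $O_L$ have greatest common divisor $1$ in $\mathbb Z[s,t]$.

**Theorem 4.2.** *Let $S$ be $L$-primitive, with $L\le n$. Its profile up to length $2L-1$ determines the graph up to an isomorphism fixing each anchor. Any ordered count can be computed from this profile in time polynomial in $n$ and the word length.*

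*Proof sketch.* The denominators of the change of basis divide every minor. It is therefore an integer orthogonal matrix, hence a signed permutation. ∎

### 4.3 Two Nodes Determine Almost Every Directed Graph

**Theorem 4.3.** *Suppose $\mu\ge(\log n)^5/n$. With overwhelming probability, every pair of distinct nodes of $\mathcal G(n,p_0,p_1)$ is $n$-primitive. Consequently, the profile of any pair up to length $2n-1$ determines its ordered counts and determines the graph up to isomorphism. So do its PEs at any $n+1$ distinct potentials in $[0,1/4)$.*

*Proof sketch.* We must exclude hidden eigenvectors modulo every homogeneous prime of $\mathbb Z[s,t]$. Modulo an integer prime, $t/s$ remains transcendental. This allows a single anti-concentration estimate for all primes, including $2$. Adding nodes one at a time then bounds every eigenspace dimension by two. The first anchor leaves polynomially many candidate eigenvectors, and the second rules them out. ∎

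**Remark 4.2.** One anchor is not enough. Reversing every edge preserves $\Phi_{u,u}$ but exchanges the in-degree and out-degree of $u$, which are ordered counts. The density assumption is optimal up to the power of the logarithm, since isolated nodes appear below average degree $(1-\varepsilon)\log n$.

### 4.4 More Anchors Allow Shorter Walks

**Theorem 4.4.** *(a) Fix $p_0,p_1>0$. There is a constant $c$ such that any prescribed $S$ with $c\log n\le|S|\le n/3$ is $(\lceil cn/|S|\rceil+1)$-primitive with probability $1-O(n^{-2})$. Thus its profile up to length $O(n/|S|)$ determines the graph.*

*(b) If $|S|(L+1)\le n/\sqrt2$, then for Lebesgue-almost every real weight matrix, the profile up to length $L$ does not determine the ordered counts.*

In particular, a constant fraction of the nodes identifies a dense random graph using walks of bounded length.

**Limitations.** The results assume exact data, and their PE versions use all eigenvectors of the unnormalized matrix $A_q$. The algorithm computes ordered counts; we do not claim efficient reconstruction of the adjacency matrix. The lower bound in Theorem 4.4 concerns real weights, so shorter walks may suffice for unweighted graphs.

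## 5 Conclusion

Walk profiles of different lengths usually determine the edge order that each length discards. Hidden eigenvectors describe the exceptions. For almost every directed graph, the Multi-q PEs of two nodes determine both this order and every edge of the graph, up to relabeling.

## A Deferred Proofs

### A.1 Two Comparison Lemmas

Primes on matrices denote the corresponding matrices built from $B$.

**Lemma A.1.** *Suppose $O=O_L$ has rank $n$ over $\mathbb R(s,t)$, and $A,B$ have the same profile up to length $2L-1$. There is a matrix $U$ over $\mathbb R(s,t)$, homogeneous of degree zero, with*
$$O'=OU,\qquad HU=UH',\qquad U(s,t)U(t,s)^\top=I.$$
*If $U$ is constant, then it is orthogonal, $E^\top U=E^\top$, $B=U^\top AU$, and the ordered counts agree.*

*Proof.* Put $K(s,t)=O(t,s)^\top=[E,HE,\dots,H^{L-1}E]$. The blocks of $OK$ and $OHK$ are $F_{i+j}$ and $F_{i+j+1}$. Hence
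$$OK=O'K',\qquad OHK=O'H'K'.$$
Since $OK$ has rank $n$, so do $O'$ and $K'$, and $O,O'$ have the same column space. Thus $O'=OU$ for a unique invertible $U$. Cancellation gives $K=UK'$ and then $HU=UH'$. Also $K'=U(t,s)^\top K$, which gives the third identity.

Scaling $(s,t)$ multiplies $O$ and $O'$ on the left by the same diagonal matrix, so $U$ has degree zero. The last assertion follows by comparing coefficients and first block rows. ∎

For every set $J$ of $n$ rows, Cramer's rule gives
$$\det(O_J)\,U=\operatorname{adj}(O_J)\,O'_J.\tag{1}$$

**Lemma A.2.** *If $O_n$ has rank $n$ and $A,B$ have the same ordered counts, there is a constant orthogonal $T$ with $Tw(A,A^\top)E=w(B,B^\top)E$ for all $w$. In particular, $B=TAT^\top$.*

*Proof.* The vectors $w(A,A^\top)e_u$, $u\in S$, span $\mathbb R^n$. Their inner products are ordered counts, so the corresponding vectors for $B$ have the same Gram matrix. ∎

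### A.2 Proof of Theorem 4.1

**Sufficiency.** View $U$ from Lemma A.1 as a rational function of $z=s/t$ on the Riemann sphere. By (1), the Hautus test and (a), it can have poles only on $|z|=1$. There $U(1/z)=\overline{U(z)}$, so $U$ is unitary wherever defined. It is thus bounded on the circle and has no poles there either. Hence it is constant.

**Necessity.** Suppose (a) fails. After transposing if necessary, $H(z)=zA+A^*$ has a hidden eigenvector $x$ at a point $|z_0|<1$.

We first describe an operation that also applies to complex $A$. Let $\Pi$ be the orthogonal projection onto a nonzero $H(z_0)$-invariant space of vectors vanishing on $S$. Put
$$\beta(z)=\alpha\frac{z-z_0}{1-\bar z_0z},\qquad W(z)=I-\Pi+\beta(z)\Pi,$$
where $|\alpha|=1$ is chosen so that $\beta(1)=1$.

Set $Z=(I-\Pi)A\Pi$. By invariance, the off-diagonal blocks of $H(z)$ are $(z-z_0)Z$ and $(1-\bar z_0z)Z^*$. In $WHW^{-1}$ they become $\bar\alpha(1-\bar z_0z)Z$ and $\alpha(z-z_0)Z^*$, while the diagonal blocks are unchanged. Comparing coefficients shows that
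$$W(z)H(z)W(z)^{-1}=zB+B^*$$
for a constant matrix $B$. Since $WE=E$ and $E^\top W=E^\top$, every $E^\top H(z)^\ell E$ is preserved.

We next make $B$ real. If $z_0$ is real, use the invariant space spanned by $x$ and $\bar x$. Otherwise apply the operation twice: first at $z_0$ to $\mathbb Cx$, giving $W_1$, and then at $\bar z_0$ to $\mathbb CW_1(\bar z_0)\bar x$, giving $W_2$. Put $W=W_2W_1$ and $\widetilde W(z)=\overline{W(\bar z)}$.

In the closed unit disc, $W^{-1}$ has only simple poles, at $z_0$ and $\bar z_0$. Their residues have ranges $\mathbb Cx$ and $\mathbb C\bar x$, which $\widetilde W$ annihilates at the respective points. Thus $V=\widetilde WW^{-1}$ has no poles in the disc. Neither does $V^{-1}$, since $\det V=1$. Unitarity on the circle gives $V(z)=(V(1/\bar z)^*)^{-1}$, so $V$ has no poles anywhere. Hence $V=V(1)=I$, and $B$ is real.

Finally, $K'=WK$. If the ordered counts agreed, Lemma A.2 would give $K'=TK$ with $T$ constant, and hence $W=T$. But $\det W$ is nonconstant. ∎

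### A.3 Proof of Theorem 4.2

**Uniqueness.** Let $B$ be another adjacency matrix with the same profile. By (1), the reduced denominator in $\mathbb Z[s,t]$ of each entry of $U$ divides every maximal minor of $O_L$. So the entries are integer polynomials of degree zero. By Lemma A.1, $U$ is a signed permutation fixing the anchors. Taking entrywise absolute values in $B=U^\top AU$ gives the isomorphism.

**Algorithm.** The profile supplies the matrix $O_{L+1}K=(F_{i+j})_{0\le i\le L,\,0\le j<L}$. Let $\mathcal V$ consist of the vectors $f=(f_0,\dots,f_L)$ in its $\mathbb Q(s,t)$-column space such that each block $f_j$ consists of forms of degree $j$. Setting $t=1$, computing the left kernel of this polynomial matrix and equating coefficients yields a $\mathbb Q$-basis of $\mathcal V$ in polynomial time.

Each $f\in\mathcal V$ equals $O_{L+1}y$ for a unique $y$, homogeneous of degree zero. Cramer's rule and primitivity show that $y\in\mathbb Q^n$. Thus $y\mapsto[y]:=O_{L+1}y$ identifies $\mathbb Q^n$ with $\mathcal V$.

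For $u\in S$, the vector $[e_u]$ is a known column, and the block $[y]_0$ is $E^\top y$. Moreover, $[Ay]$ and $[A^\top y]$ are the unique $f',f''\in\mathcal V$ satisfying
$$[y]_{j+1}=sf'_j+tf''_j\qquad(0\le j<L).$$
Solving these linear systems gives the actions of $A$ and $A^\top$ on $\mathcal V$. Matrix multiplication then gives any ordered count. ∎

### A.4 Anti-concentration of Eigenvectors over All Fields

Assume that $n$ is large and $\mu\ge(\log n)^5/n$. Fix $n/8\le N\le n$, and let $A_N$ be the adjacency matrix on the first $N$ nodes. Call an element $\tau$ of a field $\mathbb F$ *admissible* if it generates an infinite subring with $1$.

Let $\eta_j$ independently take each of the four formal values $\pm1,\pm\tau$ with probability $\mu/2$, and $0$ otherwise. For $x\in\mathbb F^N$ and $I\subseteq[N]$, put
$$f_I(y)=\Pr\Big(\sum_{j\in I}\eta_jx_j=y\Big),\qquad \rho_I=f_I(0).$$

Regard $(\mathbb F,+)$ as a discrete group. The Fourier transform of $f_I$ at a character $\chi$ is the product over $j\in I$ of
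$$\psi_j=1-\mu\big(2-\operatorname{Re}\chi(x_j)-\operatorname{Re}\chi(\tau x_j)\big)\in[1/2,1].$$
In particular, $\rho_I$ is nonincreasing in $I$. For $i\ne j$, comparing two independent copies of the pair $\{i,j\}$ gives
$$|\mathbb E\chi((A_{ij}+\tau A_{ji})x_j)|^2\le2\psi_j-1\le\psi_j^2.$$
Thus, for fixed $x$ and $i\notin I$, Fourier inversion gives
$$\sup_y\Pr\Big(\sum_{j\in I}(A_{ij}+\tau A_{ji})x_j=y\Big)\le\rho_I.\tag{2}$$
Using $1-\cos(a+b)\le2(1-\cos a)+2(1-\cos b)$, it also gives
$$\rho_I-f_I(y+y')\le2(\rho_I-f_I(y))+2(\rho_I-f_I(y')).\tag{3}$$

**Lemma A.3.** *Fix $C\ge1$. With overwhelming probability, simultaneously for all fields and all admissible $\tau$, every eigenvector of $A_N+\tau A_N^\top$ has $\rho_{[N]}<n^{-C}$.*

*Proof.* We use the following lattice fact twice. A set of vectors in $\mathbb Z^d$ of norm at most $n^2$ has a subset of at most $4d\log n$ vectors generating the same group. Indeed, a maximal independent subset generates a subgroup of index at most $n^{2d}$, by Hadamard's inequality. Each further necessary generator at least halves the index.

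Consider any $x\ne0$ with $\rho_{[N]}\ge n^{-C}$.

**Step 1: a few coordinates control the rest.** Start with $I=\varnothing$. While some $j\notin I$ satisfies $\min\{f_I(x_j),f_I(\tau x_j)\}<0.99\rho_I$, add it to $I$. Since
$$\rho_{I\cup\{j\}}=(1-2\mu)\rho_I+\mu f_I(x_j)+\mu f_I(\tau x_j),$$
each addition multiplies $\rho_I$ by at most $1-\mu/100$. The process stops with
$$1\le|I|\le m:=100C\mu^{-1}\log n=O(n/\log^4n).$$

Put $g=(x_j,\tau x_j)_{j\in I}$. Write $\sum_{j\in I}\eta_jx_j=a\cdot g$, where the integer vector $a$ records the formal steps. Its law depends only on $I$, and $\|a\|_1$ is binomial with mean at most $200C\log n$. For $h=\lceil2000C\log n\rceil$, we have $\Pr(\|a\|_1>h)\le e^{-h}\le0.01\rho_I$. Define
$$\tilde f(y)=\Pr(a\cdot g=y,\ \|a\|_1\le h),$$
$$X=\{y:\min(\tilde f(y),\tilde f(\tau y))\ge0.98\tilde f(0)\}.$$
The set $X$ is finite and symmetric. It contains $0$ and every $x_j$ with $j\notin I$. Also $f_I\ge0.97\rho_I$ on $X\cup\tau X$. By (3), $f_I\ge0.88\rho_I$ on both $X+X$ and $X+\tau X$.

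**Step 2: $X$ is small.** Suppose $X\ne\{0\}$. We show that one of these sumsets has size at least $3|X|/2$, using Freiman's classical argument.

If $\Lambda=X+X=X-X$ is smaller than this, then $|(y+X)\cap X|>|X|/2$ for each $y\in\Lambda$. Any two such translates meet, so $\Lambda$ is closed under subtraction. It is therefore a finite nonzero group generated by $X$. By admissibility it is not closed under multiplication by $\tau$. Hence $\tau y\notin\Lambda$ for some $y\in X$, and $X$ and $X+\tau y$ are disjoint subsets of $X+\tau X$.

Since $f_I$ sums to one, we obtain
$$|X|\rho_I\le0.76,\qquad\text{and hence}\qquad |X|\le n^C.\tag{4}$$

**Step 3: $X$ has few descriptions.** Let
$$R=\{c\in\mathbb Z^{4|I|}:\|c\|_1\le2h,\ c\cdot(g,\tau g)=0\}.$$
This set is determined by the group it generates. By the lattice fact, there are $\exp(O(mh\log^2n))=e^{o(n)}$ possibilities for $(I,R)$, over all fields together.

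For integer vectors $b,b'$ of $\ell^1$-norm at most $h$, the pair $(I,R)$ determines $\tilde f(b\cdot g)$, $\tilde f(\tau b\cdot g)$, and whether $b\cdot g=b'\cdot g$. It therefore determines a set $\mathcal C$ of such vectors that represents each element of $X$ exactly once. We can write $x_j=b_j\cdot g$, where $b_j\in\mathcal C$ for $j\notin I$ and $b_j$ is the appropriate unit vector for $j\in I$.

**Step 4: each description is unlikely.** Fix $I$, vectors $b_1,\dots,b_N$ of $\ell^1$-norm at most $h$, and $0<\theta\le1$. A *candidate* is a tuple $(\mathbb F,\tau,\lambda,x)$ with $x_j=b_j\cdot g$ for all $j$ and $\rho_I\le\theta$. With $\nu=24|I|\log n$, we claim that
$$\Pr(\text{some candidate is an eigenpair})\le(n+1)^\nu\theta^{N-|I|-\nu}.\tag{5}$$

Row $i$ of the eigenvalue equation reads $c_i\cdot(g,\tau g,\lambda g)=0$, where
$$c_i=\Big(\sum_{j\le N}A_{ij}b_j,\ \sum_{j\le N}A_{ji}b_j,\ -b_i\Big)\in\mathbb Z^{6|I|},\qquad\|c_i\|_1\le n^2.$$
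Condition on all pairs except those between $I$ and $[N]\setminus I$. The vectors $c_i$, $i\notin I$, are then independent. By the lattice fact, their group is generated by those indexed by some set $J$ with $|J|\le\nu$.

Fix $J$ and reveal its rows. If a candidate satisfies them, choose one using only the revealed information. If $J$ does generate the group, this candidate must satisfy every remaining row outside $I$. By (2), that has probability at most $\theta^{N-|I|-|J|}$. Summing over $J$ proves (5).

**Step 5: the union bound.** For each $(I,R)$ with $X\ne\{0\}$, there are $|X|^{N-|I|}$ choices of the $b_j$. Take $\theta=0.76/|X|$. By (4) and (5), their total probability is at most
$$(n+1)^\nu n^{C\nu}\,0.76^{N-|I|-\nu}=e^{o(n)}0.76^N.$$
This remains exponentially small after summing over $(I,R)$.

If $X=\{0\}$, the support of $x$ has size $1\le d\le m$. Replace $I$ by that support and take $b_j=0$ outside it. Among $d'=\min(d,\lfloor1/(4\mu)\rfloor)$ support coordinates, consider the event that one formal step is $\pm1$ and all others are zero. It has probability $d'\mu(1-2\mu)^{d'-1}\ge d'\mu/2$ and gives a nonzero sum. By monotonicity,
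$$\rho_I\le1-\tfrac12\min(\mu d,1/8).$$
Now (5) bounds the total probability of this case by
$$\sum_{1\le d\le m}\exp\Big(O(d\log^2n)-\frac n{20}\min(\mu d,1/8)\Big)=e^{-\Omega(\log^4n)}.\qquad∎$$

### A.5 Proof of Theorem 4.3

A *place* is a homogeneous prime $\pi$ of $\mathbb Z[s,t]$, up to sign. Integer primes are included. Let $\mathbb F_\pi$ be an algebraic closure of the fraction field of $\mathbb Z[s,t]/(\pi)$. The minors of $O_L$ are homogeneous, so $S$ is $L$-primitive exactly when $O_L$ has rank $n$ over every $\mathbb F_\pi$. Write $\pi_0=s-t$.

We need a bound on the number of exceptional places:

> (∗) An integer form $D$ of degree at most $n^2$ with $0<|D(1,1)|\le(4n)^{n^2}$ is divisible by at most $n^3$ places.

Indeed, it has at most $n^2$ nonconstant prime factors, and each integer prime factor divides $D(1,1)$.

**Testing eigenvectors.** Let $H_N$ be the leading $N\times N$ block of $H$, with $N\ge n/8$. For $i>N$, put $r_i=(H_{ij})_{j\le N}$. Choose polynomially many eigenvectors $x$ of $H_N$, over any of the fields $\mathbb F_\pi$, without examining the pairs between $i$ and $[N]$. Then, with overwhelming probability, $r_ix\ne0$ for all of them.

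To see this, suppose $s\ne0$ in $\mathbb F_\pi$. Then $\tau=t/s$ is admissible, because either the characteristic is zero or $\tau$ is transcendental. Apply Lemma A.3 and (2) with $C$ arbitrarily large. The model is invariant under transposition, which handles $s=0$. It also gives the same test for left eigenvectors against column $i$.

**Step 1: all eigenspaces are small.** Let $\gamma_N(\pi)$ be the largest eigenspace dimension of $H_N$ over $\mathbb F_\pi$. Adding a row and column gives $\gamma_{N+1}(\pi)\le\gamma_N(\pi)+1$.

To *test a place*, choose one right and one left eigenvector for each eigenvalue, and test them against node $N+1$. If these tests succeed, then
$$\gamma_{N+1}(\pi)\le\max\{1,\gamma_N(\pi)-1\}.\tag{6}$$
Indeed, for an eigenvalue $\lambda$ of $H_N$, the new row and column lie outside the row and column spaces of $H_N-\lambda I$. The rank rises by two, so the nullity falls by one. For any other $\lambda$, the new nullity is at most one.

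Let $\Delta_N(s,t)$ be the discriminant of the characteristic polynomial of $H_N$. It is a form of degree $N(N-1)$ with $|\Delta_N(1,1)|\le(4n)^{n^2}$. Put $N_0=\lceil n/8\rceil$. For each $N_0\le N<n$, test $\pi_0$. If $\Delta_N(1,1)\ne0$, also test every place dividing $\Delta_N$. By (∗), there are polynomially many tests, so all succeed with overwhelming probability.

By (6), $\gamma_N(\pi_0)=1$ for $N\ge2N_0$. The real symmetric matrix $A_N+A_N^\top$ then has simple spectrum, so $\Delta_N(1,1)\ne0$. From this point on, every untested place has $\gamma_N(\pi)=1$. Consequently
$$\max_\pi\gamma_{N+1}(\pi)\le\max\{2,\ \max_\pi\gamma_N(\pi)-1\},$$
and hence
$$\gamma_N(\pi)\le2\quad\text{for every }\pi\text{ and every }4N_0\le N\le n.\tag{7}$$

**Step 2: the first anchor leaves few candidates.** Take $N=n-2$, $u=n-1$ and $v=n$. At each tested place, $r_u$ is nonzero on every eigenspace of $H_N$. By (7), each eigenspace at any place therefore meets $\ker r_u$ in dimension at most one. At $\pi_0$, all these intersections are zero.

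Let $D$ be the determinant with rows $r_uH_N^j$, $0\le j<N$. By the Hautus test applied to $r_u$, the space $\ker r_u$ contains an eigenvector over $\mathbb F_\pi$ exactly when $\pi\mid D$. Thus $D(1,1)\ne0$. Each row has degree at most $n$, and has $\ell^1$-norm at most $(2n)^n$ at $(1,1)$. So (∗) applies. Over all places together, $r_u$ annihilates at most $n^4$ eigenvectors up to scaling.

**Step 3: the second anchor removes them.** This list does not depend on the pairs between $v$ and $[N]$. With overwhelming probability, $r_v$ annihilates none of its members. But an eigenvector of $H$ vanishing at $u$ and $v$ would restrict to an eigenvector of $H_N$ annihilated by both rows. Hence $\{u,v\}$ is $n$-primitive.

Symmetry and a union bound give the conclusion for all pairs. Theorem 4.2 gives the stated consequences. ∎

### A.6 Proof of Theorem 4.4

We use a weighted form of the multiplicity Schwartz–Zippel lemma of Dvir et al. (2013).

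**Lemma A.4.** *Let $f$ be a nonzero polynomial over a field. Suppose the coordinates of $r$ are independent and take no value with probability greater than $1-\mu$. The expected order of vanishing of $f$ at $r$ is at most $(1-\mu)\deg f$.*

*Proof.* Induct on the number of variables. Let $f$ have degree $e$ in the last variable, with leading coefficient $f_e$. Fix the other coordinates $r'$, and let $j$ be the order of $f_e$ there. Some Hasse derivative of $f$ of order $j$ in those coordinates restricts at $r'$ to a univariate polynomial of degree $e$. Its expected order at the last coordinate is at most $(1-\mu)e$, and the order of $f$ exceeds its order by at most $j$. By induction, $\mathbb Ej\le(1-\mu)(\deg f-e)$. ∎

**Part (a).** Put the anchors last, and set $N=n-|S|$ and $M=\lceil cn/|S|\rceil$. For large $n$, we have $N\ge4N_0$ and $M<n$. Condition on a graph on $[N]$ satisfying (7). A vector in $\ker O_{M+1}$ has the form $(x,0)$, where
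$$r_iH_N^jx=0\qquad(i\in S,\ 0\le j<M).\tag{8}$$

Fix a place and reveal the rows $r_i$ one at a time. Let $W$ be the current solution space, of dimension $d>0$. The next row $r$ reduces $d$ by the rank of the bilinear form
$$\beta_r(g,x)=r\,g(H_N)x,\qquad \deg g<M,\quad x\in W.$$
Let $b$ be the maximum rank over $r\in\mathbb F_\pi^N$, attained at $r_0$. We claim that $b\ge\min(M,d/3)$.

Let $\mathcal P$ and $W'$ be the left and right kernels of $\beta_{r_0}$. Every $\beta_r$ vanishes on $\mathcal P\times W'$. Otherwise, in suitable bases, a $(b+1)$-minor of $\beta_{r_0+\varepsilon r}$ would have a nonzero linear term in $\varepsilon$. Thus $g(H_N)W'=0$ for all $g\in\mathcal P$.

If $b<M$, then $\dim\mathcal P=M-b>0$, so $g_0=\gcd\mathcal P$ has degree at most $b$. By (7),
$$d-b=\dim W'\le\dim\ker g_0(H_N)\le2b.$$
This proves the claim.

Choose a $b$-minor of $\beta_r$ that is nonzero as a polynomial in $r$. It has degree $b$ and vanishes at $r$ to order at least $b-\operatorname{rank}\beta_r$. Each coordinate of the random row is zero with probability at least $p_0$ and nonzero with probability at least $p_1$. Lemma A.4 therefore gives $\mathbb E\operatorname{rank}\beta_r\ge\mu b$.

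So, with conditional probability at least $\mu/2$, the next row reduces $d$ by at least $(\mu/2)\min(M,d/3)$. The number of such successes needed to reach $d=0$ is
$$O\big(\mu^{-1}(n/M+\log n)\big)=O\big(|S|/(\mu c)\big).$$
For large $c$, Chernoff's bound shows that $\lfloor|S|/2\rfloor$ rows suffice with probability at least $1-n^{-5}$.

Apply this to the first half of the anchors at $\pi_0$. It yields an $N\times N$ minor $D$ of their equations (8) with $D(1,1)\ne0$. This settles every place not dividing $D$. As in Appendix A.5, (∗) leaves at most $n^3$ places. The second half of the rows is independent of that list and settles all of them with probability at least $1-n^{-2}$. Thus $S$ is $(M+1)$-primitive.

**Part (b).** The profile is a polynomial map from $\mathbb R^{n^2}$ with at most $|S|^2(L+1)^2\le n^2/2$ coordinates. Outside a proper algebraic subset, its differential has locally constant rank and $O_n$ has rank $n$. The fiber through such an $A$ contains a manifold of dimension at least $n^2/2$. By Lemma A.2, matrices with the same ordered counts as $A$ lie in its orthogonal orbit, whose dimension is at most $n(n-1)/2$. The orbit cannot contain that fiber. ∎
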